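\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Square-root cancellation of gradients: training deep networks\\ of nearly minimal size without lazy rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing proofs that gradient training fits arbitrary labels with standard activations need either polynomially more parameters than samples or an output scaled up until the network is effectively linear. We remove both requirements for $n$ Gaussian inputs in dimension $d$, with $d\le n\le d^2/\operatorname{polylog}n$, and losses with exponential tails. For ReLU residual networks of any fixed depth with $n\operatorname{polylog}n$ parameters, we prove that the per-sample gradients of the first layer cancel no more than independent vectors would, up to one logarithm. This holds for all residuals and throughout a large region around the initialization. As a result, gradient flow and small-step stochastic gradient descent fit every labeling, starting from independent Gaussian weights at the standard scale. The same method shows that Muon with small steps fits every labeling with a plain deep ReLU network of width $\sqrt n\operatorname{polylog}n$, when all layers are trained at their spectral learning rates. The losses covered include the exponential loss, and the cross-entropy and square losses with an exponential term of weight $n^{-100}$ added. For unmodified cross-entropy we obtain training accuracy $1-o(1)$.
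\end{abstract}

\section{Introduction}\label{sec:intro}

In practice, first-order methods fit arbitrary labels once a network has moderately more parameters than there are samples \cite{Zhang,OS}. Proving this is a central problem of deep learning theory, posed explicitly in \cite{OS,MZ}. Analyses based on the neural tangent kernel (NTK) keep the network close to its linearization. They achieve this through a much larger network or through an inflated output scale.

Qi, Gong and Li \cite{QGL} look for an explanation that applies at finite width. They bound the empirical risk in terms of the \emph{local gradient norm}, an average over the norms of per-sample gradients. They also argue that skip connections, random initialization and over-parameterization keep the constants in that bound under control. However, their guarantee for stochastic gradient descent (SGD) contains an additive term, left unestimated, that measures the effect of one update on the other samples. This term holds the main difficulty: large per-sample gradients may cancel, and training then stalls.

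We bound this cancellation. For the gradients with respect to the first layer $W$ of a residual network, we show that
\begin{equation}\label{eq:intro}
\Big\|\sum_{i=1}^n\nabla_W\ell_i\Big\|_F\ \ge\ \frac{c}{\sqrt n\,\log n}\sum_{i=1}^n\|\nabla_W\ell_i\|_F
\end{equation}
for all losses at once, throughout a ball whose radius is within a polylogarithmic factor of the initial norm of $W$. Inside this ball the hidden representation of any single sample can be rewritten completely, so the network is not uniformly close to its linearization there.

\paragraph{Contributions}
\begin{itemize}
\item We prove \eqref{eq:intro} for deep networks with $n\operatorname{polylog}n$ parameters, including networks with exact ReLU activations (Theorem~\ref{thm:main}). The inequality is optimal up to the factor $\log n$.
\item We deduce that gradient flow and SGD fit every labeling at the standard initialization scale, even if the labels are chosen after seeing the initial weights (Theorem~\ref{thm:gd}). The parameter count is optimal up to logarithmic factors.
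\item We prove a corresponding result for Muon on plain ReLU networks of width $\sqrt n\operatorname{polylog}n$ (Theorem~\ref{thm:muon}). Control of spectral norms takes over the role of the skip connections.
\end{itemize}
The results are asymptotic, assume Gaussian inputs, and have large logarithmic exponents. For unmodified cross-entropy we prove only approximate fitting (Proposition~\ref{prop:ce}).

\paragraph{Organization}
Section~\ref{sec:related} compares our results with earlier work, and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:ineq} states the gradient inequality, and Section~\ref{sec:opt} applies it to training. Section~\ref{sec:concl} lists what remains open. Standard tools are collected in Appendix~\ref{app:back}, and all proofs are in Appendix~\ref{app:proofs}.

\section{Related Work}\label{sec:related}

\subsection{Over-parameterization}
The first convergence theorems for deep networks need widths that are large polynomials in $n$ \cite{ALS,Du}. For two-layer networks of width $m$ on random inputs with $d\le n\le cd^2$, Oymak and Soltanolkotabi \cite{OS} need $md\gtrsim n^2$ for smooth activations and $md\gtrsim n^4/d^2$ for ReLU. Their experiments suggest that $md\gtrsim n$ is enough. Song et al.\ \cite{Song} reach width about $n^{3/2}$ with both layers trained. Nguyen and Mondelli \cite{NM} treat pyramidal networks whose first layer has at least $n$ neurons. These results concern the square loss, and several allow more general data than we do.

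Montanari and Zhong \cite{MZ} and Bombari, Amani and Mondelli \cite{BAM} show that $n\operatorname{polylog}n$ parameters make the NTK well conditioned \emph{at initialization}, for two-layer and for smooth deep networks respectively. These are the closest works. Their conclusions about training rely on lazy rescaling \cite{COB}. In \cite{BAM}, for example, the last hidden layer is duplicated and the variance of the output layer is multiplied by a large factor that depends on $n$ and the widths. Near-linear size has also been reached with quadratic activations \cite{GWZ}, and with a single gradient step on random labels \cite{Dan}. To our knowledge, no earlier result shows that gradient training of a deep ReLU network of near-linear size fits arbitrary labels at the standard scale, for any loss.

\subsection{Margins, Feature Learning and Spectral Methods}
Measuring residuals in the $\ell_1$ norm is dual to a margin condition. Ji and Telgarsky \cite{JT} use such a condition at widths polynomial in the inverse margin, which is polynomial in $n$ for worst-case labels. Lyu and Li \cite{LL} describe training after the data have been separated, and Theorem~\ref{thm:gd} shows that separation occurs. Global optimality results in the mean-field and maximal update scalings \cite{CB,CYZG} work at infinite width and assume that the dynamics converges. Muon was introduced in \cite{Muon}, and a training guarantee for two-layer ReLU networks appears in \cite{RC}. Our Lyapunov function for Muon is taken from \cite{Lion,CLL}. We also use Gaussian conditioning as in \cite{Bolt}, and a perturbation bound for backpropagation of the kind proved in \cite{ALS}.

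\section{Preliminary}\label{sec:prelim}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$, $\|\cdot\|_\op$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The entrywise product is $\circ$. A subscript $S\subseteq\{1,\dots,n\}$ selects entries or rows. We put $\Lambda=\log n$. The constants $c,C>0$ may change between occurrences. They depend only on the depth $L$, the gain $s$ and the activation $\sigma$ defined below, and $n$ is assumed large in terms of these.

\subsection{Basic Setting}

\paragraph{Training Dataset.}
The rows $x_1,\dots,x_n$ of $X$ are independent $N(0,I_d)$ vectors. The width $m$ satisfies
\begin{equation}\label{eq:size}
d\le n,\qquad \Lambda^{24}\,n/d\ \le\ m\ \le\ d/\Lambda^4 .
\end{equation}

\paragraph{Hypothesis Space.}
The activation satisfies $\sigma(0)=0$, $|\sigma'|\le2$, and $\sigma'(t)>|\sigma'(-t)|$ for $t>0$. It is either \emph{piecewise linear}, meaning $\sigma(t)=\max(t,\alpha t)$ with $0\le\alpha<1$, or \emph{smooth}, meaning that $\sigma'$ is Lipschitz. This covers ReLU, leaky ReLU, GELU, SiLU and ELU. The network is
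\[
z^1=Wx,\qquad z^{l+1}=\kappa z^l+V_l\,\sigma(z^l)\quad(1\le l\le L),\qquad f_\theta(x)=a^\top z^{L+1},
\]
where $z^l\in\R^{m_l}$, $m_1=m$ and $V_l=s\,U_l/\sqrt{m_l}$. We consider two architectures.
\begin{itemize}
\item \emph{Feedforward}: $\kappa=0$, $s>0$, $m_1\ge\dots\ge m_L\ge 4^{-L}m$, $m_{L+1}=1$ and $a=1$.
\item \emph{Residual}: $\kappa=1$, $0<s\le 1/(20L)$, all $m_l=m$, and $a=U_{L+1}^\top/\sqrt m$.
\end{itemize}
The parameter $\theta$ consists of $W$ and all the $U_l$, and has at most $2md$ entries. At the initialization $\theta_0$ the entries are independent, with law $N(0,1/d)$ in $W_0$ and $N(0,1)$ in each $U_l^0$. Thus the weights have the usual fan-in variances and the outputs are of order one.

\begin{definition}
A network is \emph{nondegenerate} if it is residual, or if it is feedforward with $\inf\sigma'>0$, $m_{l+1}\le m_l/2$ for all $l$, and either $\sigma$ smooth or $L=1$.
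\end{definition}

\paragraph{Backpropagation.}
Let $D^l=\diag\sigma'(z^l)$, where any value in $[\alpha,1]$ is allowed at a kink. Put
\[
b^{L+1}=a,\qquad u^l=V_l^\top b^{l+1},\qquad b^l=\kappa b^{l+1}+D^lu^l .
\]
The gradient of $f_\theta(x)$ with respect to $W$ is $b^1x^\top$. Let $\partial f_i(\theta)$ be the convex hull of the full gradients that backpropagation can return at $(\theta,x_i)$. Let $\cG_i(\theta)\subset\R^m$ be the convex hull of all vectors $b^1$ for the input $x_i$ and parameters within Euclidean distance $\zeta:=n^{-L-7}$ of $\theta$.

\paragraph{Empirical Risk.}
Given $C^2$ losses $\ell_i:\R\to[0,\infty)$, which contain the labels, let
\[
\cL(\theta)=\frac1n\sum_i\ell_i(f_\theta(x_i)),\qquad r_i(\theta)=\frac1n\ell_i'(f_\theta(x_i)),\qquad \partial\cL(\theta)=\sum_i r_i(\theta)\,\partial f_i(\theta).
\]
A \emph{gradient flow} is an absolutely continuous solution of $\dot\theta\in-\partial\cL(\theta)$ with $\theta(0)=\theta_0$. SGD uses a constant step size $h$ and independent uniform minibatches of any fixed size. Both use one learning rate for all of $\theta$. In terms of $V_l$, the hidden layers therefore have a rate of order $1/m$ relative to $W$, the same ratio as in the maximal update parametrization \cite{YH}.

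\section{Bounds on Gradient Cancellation}\label{sec:ineq}

Let $\rho=\Lambda^{-9}$ and
\[
\cB=\big\{\theta:\ \|W-W_0\|_F\le\rho\sqrt m,\ \ \|U_l-U_l^0\|_\op\le\rho\sqrt m\ \text{ for all } l\big\}.
\]
This set contains the Euclidean ball of radius $\rho\sqrt m$ around $\theta_0$. For comparison, $\|W_0\|_F\approx\sqrt m$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:size}, and let $\mu=c\sqrt{d/n}/\Lambda$ for a small constant $c$. With probability at least $1-1/n$ over $(X,\theta_0)$, we have $\max_i|f_{\theta_0}(x_i)|\le C\sqrt\Lambda$, and the following statements hold for all $\theta\in\cB$, all $r\in\R^n$ and all $g_i\in\cG_i(\theta)$, where $A=\sum_ir_ig_ix_i^\top$.
\begin{enumerate}
\item[(a)] There is a set $S$ with $|S|\le d/\Lambda^2$ such that
$\|r_{S^c}\|\le C\Lambda\|A\|_*/\sqrt{md}+\|r\|/n$.
\item[(b)] If the network is nondegenerate, then $\|A\|_F\ge\mu\|r\|_1$.
\item[(c)] If $\|W-W_0\|_\op\le\rho\sqrt{m/d}$, then $\|A\|_*\ge\sqrt m\,\mu\|r\|_1$.
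\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:ref}--\ref{app:main}. Since $\|g_ix_i^\top\|_F\le C\sqrt d$, part (b) gives \eqref{eq:intro}. For independent random signs $r_i$ we have $\E\|A\|_F^2\le Cnd$ and $\|r\|_1=n$, so $\mu$ cannot exceed $C\sqrt{d/n}$.

The theorem identifies what skip connections contribute. Making every coordinate of $Wx_1$ negative costs only $O(\sqrt{m/d})$ in Frobenius norm. For a plain ReLU network, $\cB$ therefore contains points where the gradient of the first sample vanishes. There the tangent kernel is singular and (b) fails. Part (a) confines such defects to a small set of samples in every architecture. Skip connections keep a gradient signal on that set.

The main idea of the proof is the choice of a reference point. To compare $A$ with its value at a reference matrix $\tilde W$, we project the inputs away from the rows of $W$ and $\tilde W$. What remains is independent of both forward passes. The choice $\tilde W=W_0$ fails, because $W-W_0$ may be aligned with the gradient, and the projection then erases it. We instead place $\tilde W$ at random well \emph{outside} $\cB$. Seen from there, all of $\cB$ lies in nearly the same direction, so the projection hardly depends on $W$.

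\section{Optimization Mechanism at Nearly Minimal Size}\label{sec:opt}

All statements in this section hold on the event of Theorem~\ref{thm:main}. The losses may therefore depend arbitrarily on $X$ and $\theta_0$.

\begin{definition}
For $K\ge1$, the losses are \emph{$K$-steep} if $\cL(\theta_0)\le n$ and, for each $i$,
\[
\ell_i\le K|\ell_i'|,\qquad |\ell_i'|+|\ell_i''|\le10(1+\ell_i).
\]
\end{definition}

For $0<\beta\le1$, the following losses are steep (Appendix~\ref{app:gd}).
\begin{itemize}
\item \emph{Classification}, with $y_i=\pm1$: the loss $e^{-y_it}$ has $K=1$, and $\log(1+e^{-y_it})+\beta e^{-y_it}$ has $K=O(\log(e/\beta))$.
\item \emph{Regression}, with $|y_i|\le\Lambda/2$: the loss $\frac12(t-y_i)^2+\beta(\cosh(t-y_i)-1)$ has $K=O(\log(e/\beta))$.
\end{itemize}
In particular, $\beta=n^{-100}$ gives $K=O(\Lambda)$. For the classification losses, $\cL\le2n^{-2}$ implies $y_if_\theta(x_i)>1$ for every $i$.

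\subsection{Risk Minimization by Gradient Flow and SGD}

\begin{theorem}\label{thm:gd}
Let the network be nondegenerate, let the losses be $K$-steep, and suppose that
\[
md\ \ge\ K^2\,n\log^{24}n .
\]
\begin{enumerate}
\item[(i)] Every gradient flow satisfies $\cL(\theta(t))\le\max\{n^{-2},K^2/(\mu^2t)\}$ for all $t>0$.
\item[(ii)] For the classification losses above, $\cL(\theta(t))\to0$. For the regression loss, $\cL(\theta(t))\to0$ exponentially fast, and $\theta(t)$ converges to an exact interpolant.
\item[(iii)] Let $t_*=K^2n^2/\mu^2$. After $\lfloor t_*/h\rfloor$ steps, SGD satisfies $\cL\le2n^{-2}$ with probability tending to one as $h\to0$. If $\sigma$ is smooth, SGD with $h=n^{-C}$ reaches $\cL\le n^{-2}$ in polynomially many steps with probability at least $1-1/n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gd}. A piecewise linear network of fixed depth needs $\Omega(n/\log n)$ parameters merely to represent all labelings \cite{BHLM}, so the size is optimal up to logarithms.

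The output can also be scaled \emph{down}. Multiplying it by $\gamma\le1$ replaces $K$ by $K/\gamma$ in our examples, so the theorem applies whenever $\gamma\ge K\Lambda^{12}\sqrt{n/(md)}$. If $K$ and $n/d$ are polylogarithmic, this is within a polylogarithmic factor of the mean-field scale $m^{-1/2}$.

For unmodified cross-entropy we obtain a weaker conclusion, valid in every architecture of Section~\ref{sec:prelim}.

\begin{proposition}\label{prop:ce}
Let $\ell_i(t)=\log(1+e^{-y_it})$ with arbitrary $y_i=\pm1$. Every gradient flow passes through a point whose training error is at most $1/\log n$.
\end{proposition}

\subsection{Risk Minimization by Muon}

Let $\Theta_j$ range over the matrices $W,U_1,U_2,\dots$. Give $W$ the rate $\eta_W=\sqrt{m/d}$, and give each $U_l$ the square root of its number of rows. Up to the gain $s$, each effective weight matrix then has the spectral rate $\sqrt{\text{fan-out}/\text{fan-in}}$ of \cite{YSB}. Muon, with exact orthogonalization and minibatch gradients $\hat G_j$, starts from $B_j=0$ and iterates
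\[
B_j\leftarrow(1-h/\tau)B_j+(h/\tau)\hat G_j,\qquad \Theta_j\leftarrow\Theta_j-h\eta_j\operatorname{polar}(B_j).
\]
Here $\operatorname{polar}$ replaces the nonzero singular values by ones. The corresponding flow is
\begin{equation}\label{eq:muon}
\tau\dot B_j=G_j-B_j,\qquad \dot\Theta_j=-\eta_jO_j,\qquad G\in\partial\cL(\theta),\quad O_j\in\partial\|\cdot\|_*(B_j).
\end{equation}

\begin{theorem}\label{thm:muon}
Consider any network of Section~\ref{sec:prelim}, such as a plain ReLU network with equal widths. Let the losses be $K$-steep, let $\tau\le n^{-C}$, and suppose that
\[
m\ \ge\ K\sqrt n\,\log^{12}n .
\]
Then every solution of \eqref{eq:muon} satisfies $\cL(\theta(t))\le n^{-2}$ for all $t\ge\rho$. After $\lfloor\rho/h\rfloor$ steps, Muon satisfies $\cL\le2n^{-2}$ with probability tending to one as $h\to0$.
\end{theorem}

The proof is in Appendix~\ref{app:muon}. At the smallest admissible $m$ and $d$, the network has $O(K^2n\log^{28}n)$ parameters.

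\section{Conclusion}\label{sec:concl}

Global convergence at nearly minimal size does not require a stable tangent kernel. Random initialization and mild over-parameterization prevent cancellation outside a small set of samples. Skip connections or spectral updates handle that set, and a steep loss turns the resulting inequality into a short training path.

Three questions remain open. We do not know whether exact fitting holds for the unmodified cross-entropy and square losses, which our argument cannot control when a few errors become very large. Our result for SGD does not cover hidden layers $V_l$ trained as fast as the first layer. Finally, the proof draws its lower bound from the first layer and uses Gaussian inputs with $m\ll d$, so it does not reach $n\gg d^2$.

\appendix

\section{Mathematical Background}\label{app:back}

\paragraph{Gaussian estimates \cite{DS,Ver}.}
Let $\Gamma$ be a standard Gaussian $p\times q$ matrix with $p\le q$. Its smallest singular value has mean at least $\sqrt q-\sqrt p$. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt p+t$ of $\sqrt q$. A function of $\Gamma$ that is $1$-Lipschitz in Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. Any subset of the unit ball of $\R^p$ contains an $\varepsilon$-net of size at most $(3/\varepsilon)^p$ for $\varepsilon\le1$. We also use Bernstein's inequality and the bound $\|MN\|_*\le\|M\|_F\|N\|_F$.

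\paragraph{Chain rule \cite{BP}.}
The map $\partial\cL$ is a conservative field. It is locally bounded, has a closed graph and convex values, and along any absolutely continuous curve
$\frac{d}{dt}\cL(\theta)=\langle G,\dot\theta\rangle$ for all $G\in\partial\cL(\theta)$ and almost every $t$. The same holds for the subdifferential of a norm. Gradient flows therefore satisfy
\begin{equation}\label{eq:energy}
\dot\cL=-\|\dot\theta\|^2,\qquad \|\theta(t)-\theta_0\|\le\sqrt{t\,\cL(\theta_0)} .
\end{equation}

\paragraph{Small steps \cite{AC,BHS}.}
Let $F$ be locally bounded, with closed graph and nonempty convex values. The inclusion $\dot\xi\in F(\xi)$ has solutions, and they continue as long as they stay bounded. Suppose that all solutions from $\xi_0$ stay in one bounded set on $[0,t_*]$. Consider $\xi_{k+1}=\xi_k+h(v_k+e_k)$, where, on bounded sets, $(\xi_k,v_k)$ is within $O(h)$ of the graph of $F$ and the $e_k$ are bounded martingale differences. Then the uniform distance on $[0,t_*]$ from the interpolated iterates to the solution set tends to zero in probability as $h\to0$. Indeed, until the iterates leave a large ball, the accumulated noise is $O(\sqrt h)$ in probability by Doob's inequality. Paths with vanishing noise have uniformly convergent subsequences, whose limits are solutions by the convergence theorem of \cite[Section 1.4]{AC}.

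\section{Appendix for Proofs}\label{app:proofs}

Put $\delta=\Lambda^{-7}$ and $k=\lfloor d/\Lambda^2\rfloor$. By \eqref{eq:size}, $m\ge\Lambda^{24}$ and $d\ge\sqrt n$. Let $\Xi$ be an independent copy of $W_0$, and let
\[
\tilde W=W_0+\delta\,\Xi .
\]
The \emph{reference network} has first layer $\tilde W$ and all other weights as in $\theta_0$. We mark its quantities with a tilde, and write $\tilde g_i$ for its vector $b^1$ at $x_i$. Lemmas~\ref{lem:basic}--\ref{lem:upper} hold together with probability $1-O(n^{-2})$, and we work on the intersection of their events.

\subsection{The Reference Network}\label{app:ref}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] For every $S$ with $|S|\le k$, the matrix obtained by stacking $W_0$, $\Xi$ and $X_S/\sqrt d$ has all singular values in $[1/2,2]$.
\item[(ii)] We have $\|X\|_\op\le3\sqrt n$, and $\|X_S\tilde W^\top\|_\op\le C\sqrt{m\Lambda}$ whenever $|S|\le m$. For all $i$, $\|W_0x_i\|,\|\Xi x_i\|\le3\sqrt m$ and $|f_{\theta_0}(x_i)|\le C\sqrt\Lambda$.
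\item[(iii)] Within distance $\zeta$ of $\cB$, the norms $\|V_l\|_\op$, $\|b^l\|$ and $\|u^l\|$ are at most $C$. In a nondegenerate network, $\|g\|\ge c$ for all $\theta\in\cB$ and $g\in\cG_i(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the singular value bounds, because $2m+k=o(d)$ and there are $e^{o(d)}$ sets $S$. The same bounds give $\|V_l^0\|_\op\le2.5s$ and, in the residual case, $\|a^0\|=1+o(1)$. For (ii), condition on $\tilde W$ and take a union bound over at most $n^{m+1}$ sets. The output $f_{\theta_0}(x_i)$ is a centered Gaussian of bounded variance given all layers but the last. The other claims in (ii) are immediate.

Within distance $\zeta$ of $\cB$ we have $\|V_l\|_\op\le3s$, which gives the upper bounds in (iii). In a residual network,
\[
\|b^1-a\|\le\big((1+6s)^L-1\big)\|a\|\le0.35\|a\| .
\]
Hence $\cG_i(\theta)$ lies in the ball of radius $1/2$ around $a^0$. In a nondegenerate feedforward network, $V_l^\top$ has smallest singular value at least $s/4$, so $\|b^1\|\ge(\frac s4\inf\sigma')^L$. For smooth $\sigma$, the set $\cG_i(\theta)$ has diameter $O(\zeta\sqrt d)$. For piecewise linear $\sigma$ and $L=1$, its elements are within $C\zeta$ of vectors $DV_1^\top$ with $D$ diagonal and $D\succeq\alpha I$. The lower bound follows in both cases.
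\end{proof}

Call $i$ \emph{good} for $\theta$ if $\|(W-W_0)x_i\|\le\delta\sqrt m$, and \emph{bad} otherwise.

\begin{lemma}\label{lem:ref}
There is an $n\times m$ matrix $T$, determined by $\theta_0$ and $X\tilde W^\top$, whose rows $t_i$ satisfy
\begin{equation}\label{eq:test}
\langle\tilde g_i,t_i\rangle\ge c,\qquad\|t_i\|\le C\sqrt\Lambda,\qquad
\|\diag(v)T\|_\op\le C\Lambda\Big(\|v\|_\infty+\frac{\|v\|}{\sqrt m}\Big)\quad(v\in\R^n).
\end{equation}
Moreover, if $\theta\in\cB$ and $i$ is good for $\theta$, then
\begin{equation}\label{eq:stable}
\|g-\tilde g_i\|\le\omega:=C\Lambda^{-11/6}\qquad\text{for all }g\in\cG_i(\theta).
\end{equation}
\end{lemma}

\begin{proof}
In Steps 1--3 we fix $x$ with $\sqrt d/2\le\|x\|\le2\sqrt d$, work in the reference network, and omit tildes. Each estimate fails with probability $O(n^{-3})$, so all of them hold for every $x_i$.

\emph{Step 1: forward pass.} The coordinates of $z^1$ are independent centered Gaussians with variance of order one. Given $z^l$, those of $z^{l+1}$ are independent Gaussians with means $\kappa z_j^l$ and variance $s^2\|\sigma(z^l)\|^2/m_l$. By induction on $l\le L$, at least $cm$ coordinates of $z^l$ exceed $c$, and $\|z^l\|\le C\sqrt m$. For $\kappa=1$ this uses that each coordinate increases with probability $1/2$. All these variances therefore lie in $[c,C]$.

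Our assumption on $\sigma'$ gives $\E\sigma'(Z)\ge c$ and $\E Z\sigma'(Z)\ge c$ for a centered Gaussian $Z$ with such a variance. Bernstein's inequality now gives, for $l\le L$,
\begin{equation}\label{eq:forward}
\#\{j:|z_j^l|\le\delta^{2/3}\}\le C\delta^{2/3}m,\qquad
\sum_jz_j^1\sigma'(z_j^1)\ge cm,\qquad
\kappa+\frac{s^2\tr D^l}{m_l}\ge c .
\end{equation}
For $\kappa=1$, the last bound holds simply because $2s^2\le1/2$. We also have $\|z^1\|_\infty\le C\sqrt\Lambda$.

\emph{Step 2: decoupling.} Let $\bar b^l,\bar u^l$ be defined by the backward recursion with each $D^l$ replaced by $I$. They do not depend on $x$. Let $h_l$ be the unit vector along $\sigma(z^l)$, and let
\[
\hat V_l=V_l(I-h_lh_l^\top)+V_l'h_lh_l^\top,
\]
where the $V_l'$ are independent copies of the $V_l$. Conditioning layer by layer shows that the matrices $\hat V_l$, the vectors $V_lh_l$, $a$ and $z^1$ are mutually independent, and that $\hat V_l$ has the law of $V_l$. The forward pass is a function of $z^1$ and the $V_lh_l$. Also $V_l-\hat V_l=e_lh_l^\top$, where $e_l=V_lh_l-\hat V_lh_l$ has norm at most $C$.

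Run the backward recursion with $\hat V_l$ in place of $V_l$ and the same $D^l$, and call the results $\hat b^l,\hat u^l$. Then
\[
u^l-\hat u^l=V_l^\top(b^{l+1}-\hat b^{l+1})+h_l\langle e_l,\hat b^{l+1}\rangle .
\]
The vector $\hat b^{l+1}$ is a matrix of bounded norm applied to the top Gaussian vector, which is $a$ or $\hat V_L^\top$. That vector has entries of variance $O(1/m)$ and is independent of the matrix and of $e_l$. Hence $|\langle e_l,\hat b^{l+1}\rangle|\le C\sqrt{\Lambda/m}$. The one exception is $\kappa=0$, $l=L$, where $e_L$ is a scalar Gaussian of variance $O(1/m)$ and the same bound holds.

By induction, decoupling changes each $u^l$ and $b^l$ by at most $C\sqrt{\Lambda/m}$ in Euclidean norm. The same argument applies to $\bar u^l$ and $\bar b^l$.

\emph{Step 3: correlations.} We compute with the decoupled vectors and omit the hats. Given the forward pass and the layers above $l$, the pairs $(u_j^l,\bar u_j^l)$ are independent centered Gaussians. Their covariance is $s^2/m_l$ times the Gram matrix of $b^{l+1}$ and $\bar b^{l+1}$. By Bernstein's inequality,
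\begin{align*}
\langle b^l,\bar b^l\rangle&=\Big(\kappa+\frac{s^2\tr D^l}{m_l}\Big)\langle b^{l+1},\bar b^{l+1}\rangle+O(\Lambda/\sqrt m),\\
\langle b^1,\bar u^1\circ z^1\rangle&=\frac{s^2}m\Big(\sum_jz_j^1\sigma'(z_j^1)\Big)\langle b^2,\bar b^2\rangle+O(\Lambda/\sqrt m).
\end{align*}
The recursion starts from $\|a\|^2\ge1/2$. Using \eqref{eq:forward}, and returning to the original vectors by Step 2, we obtain
\begin{equation}\label{eq:back}
\langle b^1,\bar u^1\circ z^1\rangle\ge c,\qquad\|u^l\|_\infty,\ \|\bar u^1\|_\infty\le C\sqrt{\Lambda/m}.
\end{equation}

\emph{Step 4: the matrix $T$.} Set $t_i=\bar u^1\circ\tilde Wx_i$. The first two bounds in \eqref{eq:test} follow from \eqref{eq:back}. By Lemma~\ref{lem:basic}(ii), any $m$ rows of $T$ form a matrix of operator norm at most $C\Lambda$. Sort the $|v_i|$ in decreasing order and cut them into blocks of size $m$. The largest square in a block is at most the mean square of the preceding block. Hence
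\[
\|\diag(v)T\|_\op^2\le C\Lambda^2\sum_{\text{blocks}}\max v_i^2\le C\Lambda^2\big(\|v\|_\infty^2+\|v\|^2/m\big).
\]

\emph{Step 5: stability.} Consider a good input and any parameter within $\zeta$ of $\theta$. Then $\|z^1-\tilde z^1\|\le C\delta\sqrt m$. Since $\|V_l-V_l^0\|_\op\le C\rho$, the same bound holds in every layer.

For piecewise linear $\sigma$, the matrices $D^l$ and $\tilde D^l$ differ at $j$ only if $|\tilde z_j^l|\le\delta^{2/3}$ or $|z_j^l-\tilde z_j^l|\ge\delta^{2/3}$. There are at most $C\delta^{2/3}m$ such $j$, so $\|D^l-\tilde D^l\|_F\le C\delta^{1/3}\sqrt m$. For smooth $\sigma$ this bound is immediate. Now use
\[
b^l-\tilde b^l=(\kappa I+D^lV_l^\top)(b^{l+1}-\tilde b^{l+1})+D^l(V_l-V_l^0)^\top\tilde b^{l+1}+(D^l-\tilde D^l)\tilde u^l
\]
with \eqref{eq:back} and $\|a-a^0\|\le C\rho$. This gives $\|b^1-\tilde b^1\|\le C\delta^{1/3}\sqrt\Lambda=C\Lambda^{-11/6}$. The bound passes to convex hulls.
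\end{proof}

\subsection{Discretization across the Kinks}

Let $\cN\subset\cB$ be a Euclidean $\zeta$-net, obtained by translating a deterministic set by $\theta_0$, with $\log|\cN|\le Cmd\Lambda$. For $\theta'\in\cN$, let $g_i'$ be the vector $b^1$ at $(\theta',x_i)$, computed with slope $1$ at kinks.

Let $\Pi$ be the projection in $\R^m$ onto the left singular vectors of $W'$ with singular value at least $1/4$. Then $\Pi=RW'^\top$ for a matrix $R$ with $\|R\|_\op\le4$. Every unit vector $v\in\ker\Pi$ satisfies $\|v^\top(W'-W_0)\|\ge1/4$, by Lemma~\ref{lem:basic}(i). Summing over an orthonormal basis of $\ker\Pi$ gives
\begin{equation}\label{eq:Pi}
\|I-\Pi\|_F\le4\rho\sqrt m .
\end{equation}

Backpropagation is discontinuous in $\theta$, so a net alone does not control it. The next lemma shows that its jumps have small total dimension.

\begin{lemma}\label{lem:kink}
For every $\theta'\in\cN$ there are subspaces $E_i\subseteq\R^m$, determined by $\theta'$ and $W'x_i$, with $\sum_i\dim E_i\le Cmd\Lambda$ and the following property. If $\theta\in\cB$, $\|\theta-\theta'\|\le\zeta$ and $g\in\cG_i(\theta)$, then $\Pi(g-g_i')$ is within distance $Cn^{-2}$ of $E_i$.
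\end{lemma}

\begin{proof}
By convexity we may take $g=b^1$ at a parameter within $2\zeta$ of $\theta'$. Its preactivations differ from those at $\theta'$ by at most $C\zeta\sqrt d\le n\zeta$. For smooth $\sigma$ we can therefore take $E_i=\{0\}$.

Let $\sigma$ be piecewise linear. Call a unit $(l,j)$ with $l\le L$ \emph{critical} for $x$ if its preactivation at $\theta'$ has absolute value at most $n\zeta$. Let $J^l$ be the Jacobian of $z^l$ with respect to $z^1$ at $\theta'$, computed with slope $1$ at kinks. Let $w_{lj}$ be its $j$th row, and let $p_{lj}=W'^\top w_{lj}$. Telescoping the backward recursion gives
\[
g-g_i'=\sum_{l\le L}(J^l)^\top(D^l-D'^l)u^l+O(\zeta)=\sum_{(l,j)\text{ critical}}c_{lj}w_{lj}+O(\zeta),\qquad|c_{lj}|\le C .
\]
Go through the critical units in a fixed order. Select a unit if $p_{lj}$ is at distance at least $\nu:=n^{-3}$ from the span of the vectors $p$ already selected. Let $q(x)$ be the number selected, and let $E_i$ be the image under $R$ of their span for $x=x_i$. For every critical unit, $\Pi w_{lj}=Rp_{lj}$ is within $4\nu$ of $E_i$. There are at most $Lm$ units, so the distance bound follows.

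It remains to bound $\sum_iq(x_i)$. If $q(x)\ge q$, then some $q$ critical units have vectors $p_{lj}$ with Gram determinant at least $\nu^{2q}$. By the Cauchy--Binet formula, some set of $q$ input coordinates gives a minor of absolute value at least $(\nu/\sqrt d)^q$. There are at most $(Lm)^qd^q$ choices of these units and coordinates.

Fix a choice and condition on the other coordinates of $x$. A family of $m$ affine functions on $\R^q$ has at most $(m+1)^q$ patterns of the form ``$\ge0$ or $<0$''. Applying this layer by layer, the activation patterns split the slice into at most $(m+1)^{Lq}$ sets. On each set, the $q$ preactivations form an affine map whose Jacobian determinant is the chosen minor. The Gaussian density is at most one, so a change of variables gives
\[
\mathbb P\big(q(x)\ge q\big)\le\Big(Lm\,d\,(m+1)^L\,\frac{2n\zeta\sqrt d}{\nu}\Big)^q\le\big(2Ln^{-1/2}\big)^q\le(2e)^{-q}.
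\]
Thus $\E e^{q(x)}\le2$ and $\mathbb P(\sum_iq(x_i)\ge t)\le2^ne^{-t}$. Take $t=Cmd\Lambda$ and a union bound over $\cN$.
\end{proof}

\subsection{Two Uniform Gaussian Estimates}

For $\theta'\in\cN$ and $|S|\le k$, let $Q$ be the projection in $\R^d$ onto the orthogonal complement of the rows of $W'$, $\tilde W$ and $X_S$. Call a vector $r$ \emph{flat} if $\|r\|_\infty\le\|r\|/\sqrt m$.

\begin{lemma}\label{lem:lower}
For all $\theta'\in\cN$, all $|S|\le k$, and all flat $r$ that vanish on $S$,
\[
\Big\|\Pi\sum_ir_i\tilde g_ix_i^\top Q\Big\|_*\ \ge\ \frac{c\sqrt{md}}{\Lambda}\,\|r\| .
\]
\end{lemma}

\begin{proof}
We first show that $Q$ hardly depends on $\theta'$. Let $N_0$ stack $\tilde W$, $\Xi$ and $X_S/\sqrt d$, and let $Q_0$ project onto $\ker N_0$. By Lemma~\ref{lem:basic}(i), $N_0$ has full row rank and smallest singular value at least $1/4$. Obtain $N$ from $N_0$ by replacing $\Xi$ with
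\[
(\tilde W-W')/\delta=\Xi-(W'-W_0)/\delta .
\]
Then $Q$ projects onto $\ker N$, and $(I-Q_0)Q=N_0^+(N_0-N)Q$, where $N_0^+$ is the pseudoinverse. Since $\operatorname{rank}Q\ge\operatorname{rank}Q_0$, we have $\|Q-Q_0\|_F^2\le2\|(I-Q_0)Q\|_F^2$. Therefore
\begin{equation}\label{eq:Q}
\|Q-Q_0\|_F\le C(\rho/\delta)\sqrt m=C\sqrt m/\Lambda^2 .
\end{equation}

Fix $S$ and a flat unit vector $r$ that vanishes on $S$. Let $M$ have rows $r_i\tilde g_i$. Then $\|M\|_F\le C$, and \eqref{eq:test} gives
\[
\|M\|_*\ge\frac{\langle M,\diag(r)T\rangle}{\|\diag(r)T\|_\op}\ge\frac{c\sqrt m}\Lambda .
\]
Condition on $\theta_0$, $\Xi$, $X_S$ and $X\tilde W^\top$. This determines $M$ and all the projections. We need only consider values for which the two bounds on $M$, \eqref{eq:Pi} and \eqref{eq:Q} hold. Every $Q$ annihilates the rows of $\tilde W$. Hence the matrices $M^\top XQ$ have, jointly over $\theta'\in\cN$, the law of $M^\top\Gamma Q$ for a standard Gaussian $n\times d$ matrix $\Gamma$.

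Define $\Phi(\Gamma)=\min_{\theta'\in\cN}\|\Pi M^\top\Gamma Q\|_*$. By \eqref{eq:Pi} and \eqref{eq:Q},
\[
\Phi(\Gamma)\ge\|M^\top\Gamma Q_0\|_*-C\Lambda^{-2}\sqrt m\,\|M^\top\Gamma\|_F .
\]
We have $\operatorname{rank}Q_0\ge d/2$. The singular value decomposition of $M$ therefore gives $\E\|M^\top\Gamma Q_0\|_*\ge(\sqrt{d/2}-\sqrt m)\|M\|_*$. Also $\E\|M^\top\Gamma\|_F\le C\sqrt d$. Thus $\E\Phi\ge c\sqrt{md}/\Lambda$.

The function $\Phi$ is $\|M\|_F$-Lipschitz. It follows that $\Phi\ge\frac12\E\Phi$, except with probability at most $2e^{-cmd/\Lambda^2}\le2e^{-cn\Lambda^{22}}$. Take a union bound over all $S$ and over an $n^{-2}$-net of the admissible unit vectors $r$. There are at most $(6n^2)^n$ such pairs. Moving $r$ by $n^{-2}$ changes the nuclear norm by at most $Cn^{-2}\|X\|_F\le C/n$, which completes the proof.
\end{proof}

For $\theta'$ and $S$ as above, let $\mathcal V$ be the linear space of $n\times m$ matrices whose $i$th row is zero for $i\in S$ and lies in $\R\,\Pi(g_i'-\tilde g_i)+E_i$ for $i\notin S$.

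\begin{lemma}\label{lem:upper}
For all $\theta'\in\cN$, all $|S|\le k$ and all $M\in\mathcal V$,
\[
\|M^\top XQ\|_*\le C\sqrt{md\Lambda}\,\|M\|_F .
\]
\end{lemma}

\begin{proof}
Fix $\theta'$ and $S$, and condition on $\theta_0$, $\Xi$, $X_S$, $X\tilde W^\top$ and $XW'^\top$. This determines $Q$ and $\mathcal V$, and by Lemma~\ref{lem:kink} we may assume $\dim\mathcal V\le Cmd\Lambda$. Since $Q$ annihilates the rows of both $\tilde W$ and $W'$, we may replace $X$ by a standard Gaussian matrix $\Gamma$.

For $\|M\|_F=1$, the function $\|M^\top\Gamma Q\|_*$ is $1$-Lipschitz, and its mean is at most $\sqrt m\,\E\|M^\top\Gamma\|_F\le\sqrt{md}$. The supremum over the unit sphere of $\mathcal V$ is at most twice the maximum over a $1/2$-net. There are $e^{O(md\Lambda)}$ choices of $\theta'$, $S$ and a net point, so Gaussian concentration gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

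The bound on the initial outputs is part of Lemma~\ref{lem:basic}. Fix $\theta$, $r$ and the $g_i$.

\emph{Part (a).} If $S_0$ is a set of at most $k$ bad indices, Lemma~\ref{lem:basic}(i) gives
\[
|S_0|\,\delta^2m\le\|(W-W_0)X_{S_0}^\top\|_F^2\le4d\rho^2m .
\]
Since $4d/\Lambda^4<k$, there are at most $4d/\Lambda^4$ bad indices in total.

Start with $S$ equal to the set of bad indices. While $r_{S^c}$ is not flat, add the index of its largest entry in absolute value to $S$, stopping after at most $\lceil2m\Lambda\rceil$ additions. Then $|S|\le k$. Each addition multiplies $\|r_{S^c}\|^2$ by at most $1-1/m$. So either $\|r_{S^c}\|\le\|r\|/n$, in which case (a) holds, or $r_{S^c}$ is nonzero and flat. In the second case, normalize so that $\|r_{S^c}\|=1$.

Choose $\theta'\in\cN$ within $\zeta$ of $\theta$. Since $Qx_i=0$ for $i\in S$,
\[
\Pi AQ=\Pi\sum_{i\notin S}r_i\tilde g_ix_i^\top Q+M^\top XQ,
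\]
where $M$ has rows $r_i\Pi(g_i-\tilde g_i)$ for $i\notin S$ and zero rows on $S$. All indices outside $S$ are good, so $\|M\|_F\le\omega$ by \eqref{eq:stable}. By Lemma~\ref{lem:kink}, $M=M_1+M_2$ with $M_1\in\mathcal V$ and $\|M_2\|_F\le Cn^{-2}$. Lemma~\ref{lem:upper} gives
\[
\|M^\top XQ\|_*\le C\omega\sqrt{md\Lambda}+Cn^{-2}\|X\|_F\le C\sqrt{md}\,\Lambda^{-4/3}.
\]
This is of smaller order than the bound in Lemma~\ref{lem:lower}. Hence $\|A\|_*\ge\|\Pi AQ\|_*\ge c\sqrt{md}/\Lambda$, which proves (a).

For the other two parts, split $A=A_S+A_{S^c}$ according to the index $i$, and let $Y$ have rows $r_ig_i$ for $i\in S$. Then $A_S=Y^\top X_S$, and Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:split}
\|A_S\|_F\ge\tfrac12\sqrt d\,\|Y\|_F,\qquad\|A_S\|_*\ge\tfrac12\sqrt d\,\|Y\|_*,\qquad\|A_{S^c}\|_F\le C\sqrt n\,\|r_{S^c}\| .
\end{equation}

\emph{Part (b).} In a nondegenerate network $\|g_i\|\ge c$ for every $i$, including the bad indices. Therefore
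\[
\|r_S\|_1\le\sqrt d\,\|r_S\|\le C\|A_S\|_F\le C\|A\|_F+C\sqrt n\,\|r_{S^c}\| .
\]
Add $\|r_{S^c}\|_1\le\sqrt n\|r_{S^c}\|$, and apply (a) with $\|A\|_*\le\sqrt m\|A\|_F$. This gives
\[
\|r\|_1\le C\Lambda\sqrt{n/d}\,\|A\|_F+C\|r\|/\sqrt n .
\]
The last term is at most $\|r\|_1/2$, which proves (b).

\emph{Part (c).} Now $\|(W-W_0)x_i\|\le2\rho\sqrt m$, so every index is good and $|S|\le\lceil2m\Lambda\rceil$. By \eqref{eq:test} and \eqref{eq:stable}, $\langle g_i,t_i\rangle\ge c-C\omega\sqrt\Lambda\ge c/2$. The matrix with rows $\operatorname{sign}(r_i)t_i$, $i\in S$, has operator norm at most $C\Lambda^{3/2}$ by \eqref{eq:test}. Pairing it with $Y$ and using \eqref{eq:split},
\[
\|r_S\|_1\le C\Lambda^{3/2}\|Y\|_*\le\frac{C\Lambda^{3/2}}{\sqrt d}\Big(\|A\|_*+\sqrt{mn}\,\|r_{S^c}\|\Big).
\]
Since $m\le d/\Lambda^4\le n/\Lambda^4$, the right side is at most $\sqrt{n/(md)}\,\|A\|_*+\sqrt n\,\|r_{S^c}\|$. Adding $\|r_{S^c}\|_1$ and applying (a) as before gives $\|r\|_1\le C\Lambda\sqrt{n/(md)}\,\|A\|_*$. This proves (c). \qed

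\subsection{Proofs of Theorem~\ref{thm:gd} and Proposition~\ref{prop:ce}}\label{app:gd}

\emph{The examples are steep.} The bound $\cL(\theta_0)\le n$ follows from $|f_{\theta_0}(x_i)|\le C\sqrt\Lambda$, and the upper bounds on derivatives are direct. Write $v=-y_it$ in classification and $v=|t-y_i|$ in regression. All terms of the losses increase in $v$, and each exponential term is at most its own derivative. For $v\le v_0:=C\log(e/\beta)$, the terms $\log(1+e^v)$ and $v^2/2$ are at most $2(1+v_0)$ times their derivatives. For $v\ge v_0$, they are at most $\beta e^v$ and $\beta\sinh v$ respectively.

\emph{Part (i).} Flows exist for all time by \eqref{eq:energy}. While $\theta\in\cB$, Theorem~\ref{thm:main}(b) and steepness give
\begin{equation}\label{eq:speed}
\|\dot\theta\|\ge\mu\|r(\theta)\|_1\ge(\mu/K)\,\cL .
\end{equation}
With \eqref{eq:energy}, this yields $-\frac d{dt}\log\cL\ge(\mu/K)\|\dot\theta\|$. Until the flow leaves $\cB$ or reaches $\cL\le n^{-2}$, its path therefore has length at most
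\begin{equation}\label{eq:length}
3K\Lambda/\mu\le CK\Lambda^2\sqrt{n/d}\le C\sqrt m\,\Lambda^{-10}\le\rho\sqrt m/10 .
\end{equation}
So it cannot leave $\cB$ first. During this period \eqref{eq:speed} also gives $\frac d{dt}(1/\cL)\ge\mu^2/K^2$. Since $\cL$ never increases, (i) follows.

\emph{Part (ii).} In classification, all margins exceed one once $\cL\le n^{-2}$. The output is linear in the last weight matrix $U$, so
\[
\langle\dot U,U\rangle=\sum_i|r_i|\,y_if_\theta(x_i)\ge\cL/K .
\]
By \eqref{eq:energy}, $\|U\|_F\le\|U^0\|_F+\sqrt{nt}$. Hence $\frac d{dt}(1/\cL)\ge K^{-2}(\|U^0\|_F+\sqrt{nt})^{-2}$. The integral of the right side diverges, so $\cL\to0$.

The regression loss satisfies $(\ell_i')^2\ge2\ell_i$, so $\|\dot\theta\|\ge\mu\sqrt{2\cL/n}$ in $\cB$. After $\cL$ reaches $n^{-2}$, the remaining path in $\cB$ has length at most $\sqrt{2/n}/\mu\le\rho\sqrt m/10$. The flow therefore stays in $\cB$, converges, and satisfies $\dot\cL\le-2\mu^2\cL/n$.

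\emph{Part (iii).} The first claim follows from (i) and the small-step statement in Appendix~\ref{app:back}.

Now let $\sigma$ be smooth. There is a constant $C_1$ with the following property: within distance $n^{-C_1}$ of any point of $\cB$ with $\cL\le n$, each per-sample gradient has norm and Lipschitz constant at most $n^{C_1}$. Indeed, the network has polynomially bounded derivatives there, and $|\ell_i'|\le10(1+\ell_i)$ keeps $1+\ell_i$ within a constant factor.

Group the steps into blocks of duration $\Delta\asymp n^{-2C_1-6}$. A block that starts at such a point $\theta$ has displacement $-\Delta(\nabla\cL(\theta)+e)$. The error $e$ is the sum of a term of norm $O(n^{-6})$ and a martingale average with second moment $O(n^{2C_1}h/\Delta)$. For $h=n^{-C}$ with $C$ large, Chebyshev's inequality gives $\|e\|\le n^{-5}$ in all such blocks among the first $\lceil2t_*/\Delta\rceil$, with probability at least $1-1/n$.

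While $\cL\ge n^{-2}$, we have $\|\nabla\cL\|\ge\mu\cL/K\ge n^{-4}$. Each block then moves by at most $2\Delta\|\nabla\cL\|$ and lowers $\cL$ by at least $\Delta\|\nabla\cL\|^2/2$. The total displacement is at most four times the bound \eqref{eq:length}, so the block endpoints stay in $\cB$. Each block raises $1/\cL$ by at least $\Delta\mu^2/(2K^2)$, so $\cL\le n^{-2}$ within $\lceil2t_*/\Delta\rceil$ blocks. \qed

\emph{Proof of Proposition~\ref{prop:ce}.} Here $\cL_0:=\cL(\theta_0)\le C\sqrt\Lambda$. By \eqref{eq:energy}, the flow stays in $\cB$ up to time $\rho^2m/\cL_0$. At some time in this interval, $\|\dot\theta\|\le\cL_0/(\rho\sqrt m)$. We have $|r_i|\le1/n$ for all $i$, and $|r_i|\ge1/(2n)$ for misclassified samples. By Theorem~\ref{thm:main}(a), the training error at that time is at most
\[
\frac{|S|}n+2\sqrt n\,\|r_{S^c}\|\le\Lambda^{-2}+\frac{C\Lambda\cL_0}{\rho}\sqrt{\frac n{md}}+\frac2n\le C\Lambda^{-3/2}\le\frac1\Lambda .
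\]
This proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:muon}}\label{app:muon}

The parameters move at bounded speed and each $B_j$ is a weighted average of past gradients. Solutions of \eqref{eq:muon} therefore exist for all time and are uniformly bounded on bounded intervals. For $t\le\rho$, the bound $\|O_j\|_\op\le1$ gives $\theta(t)\in\cB$ and $\|W(t)-W_0\|_\op\le\rho\sqrt{m/d}$. Thus Theorem~\ref{thm:main}(c) applies.

Let $H=\cL(\theta)+\tau\sum_j\eta_j\|B_j\|_*$. By the chain rule, for almost every $t$,
\[
\dot H=-\sum_j\eta_j\langle G_j,O_j\rangle+\sum_j\eta_j\langle O_j,G_j-B_j\rangle=-\sum_j\eta_j\|B_j\|_* .
\]
Hence $\cL\le H\le n$ at all times. On $[0,\rho]$, the quantities $G$, $B_j$, $\dot\theta$ and $\frac d{dt}r(\theta(t))$ are then bounded by a fixed power of $n$, independently of $\tau$. In particular, for $\tau\le n^{-C}$ we have $\cL\ge H/2$ whenever $H\ge n^{-2}$.

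Fix $t\in[\sqrt\tau,\rho]$ and consider the convex set
\[
\mathcal A=\Big\{\sum_ir_i(\theta(t))\,g_ix_i^\top:\ g_i\in\cG_i(\theta(t))\Big\}.
\]
For $t'\in[t-\sqrt\tau,t]$ and $\tau\le n^{-C}$, we have $\|\theta(t')-\theta(t)\|\le\zeta$. So $G_W(t')$ is within $n^{-10}$ of $\mathcal A$ in nuclear norm. In the formula
\[
B_W(t)=\int_0^t\tau^{-1}e^{-(t-t')/\tau}G_W(t')\,dt',
\]
this window carries weight $1-e^{-1/\sqrt\tau}$. By convexity, $B_W(t)$ is within $2n^{-10}$ of $\mathcal A$.

As long as $H\ge n^{-2}$, Theorem~\ref{thm:main}(c) and steepness therefore give
\[
-\dot H\ge\sqrt{\frac md}\Big(\frac{\sqrt m\,\mu}{K}\,\cL-2n^{-10}\Big)\ge\frac{cm}{K\Lambda\sqrt n}\,H\ge c\Lambda^{11}H .
\]
If this held throughout $[\sqrt\tau,\rho]$, then $\log H$ would fall by at least $c\Lambda^2>3\Lambda$. That is impossible while $n^{-2}\le H\le n$. So $H(\rho)\le n^{-2}$, and $\cL\le H\le n^{-2}$ from then on.

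Finally, $\operatorname{polar}(B)\in\partial\|\cdot\|_*(B)$. The discrete algorithm is therefore a scheme of the type described in Appendix~\ref{app:back}, which gives the last claim. \qed

\end{document}
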